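\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Rank probabilities for real random $N\times N\times 2$ tensors\\ with symmetric slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the probability $Q_N$ that an $N\times N\times 2$ tensor with two independent GOE slices has real rank $N$ satisfies
\[
-CN^{4/3}\le \log Q_N-(N^2/8)\log(e/4)\le -cN^{4/3}
\]
for large $N$, where $c,C$ are positive constants. Equivalently, $Q_N$ is the probability that two such random quadratic forms can be diagonalized by a common real change of variables. To leading exponential order, $Q_N$ is the square root of the probability found by Bergqvist and Forrester for slices without symmetry. The correction of order $N^{4/3}$ shows that no product of gamma and Barnes $G$-functions of the kind they obtained can represent $Q_N$.
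\end{abstract}

\vskip.3cm
\noindent Keywords: {\it tensors, typical rank, simultaneous diagonalization, Gaussian orthogonal ensemble}

\vskip.2cm
\noindent AMS classification codes: 15A69, 15A22, 60B20, 60F10

\section{Introduction}

A real $N\times N\times 2$ tensor $\mathcal T$ is a pair of $N\times N$ matrices $T_1,T_2$, called its slices. Its rank is the least number of real tensors ${\bf u}\otimes{\bf v}\otimes{\bf w}$ with sum $\mathcal T$. Suppose that
\begin{equation}\label{pencil}
\det(T_1-\lambda T_2)=0
\end{equation}
has $N$ distinct roots. Then the rank is $N$ if all the roots are real, and $N+1$ otherwise \cite{JJ}.

For independent standard Gaussian entries, the probability $P_N$ of rank $N$ was found for $N=2,3$ by Bergqvist \cite{B}. Bergqvist and Forrester \cite{BF}, building on work of Forrester and Mays \cite{FM}, evaluated it for every $N$ in terms of the gamma and Barnes $G$-functions. They deduced recursion formulas and the decay rate $(e/4)^{N^2/4}$. Rank probabilities for some other formats are studied in \cite{BER}.

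We ask how much of this survives when each slice $T_j$ is replaced by its symmetric part $(T_j+T_j^T)/2$. The slices are then independent matrices from the Gaussian orthogonal ensemble (GOE), with variance $1$ on the diagonal and $1/2$ off it. Arrays with symmetric slices are the data of the INDSCAL model, whose typical ranks were studied in \cite{tBSR}. Write $Q_N$ for the probability of rank $N$. It is also the probability that $T_1$ and $T_2$ are simultaneously diagonalizable by a real congruence.

The mean number of real roots of (\ref{pencil}) for GOE slices is proportional to the volume of the set of singular symmetric matrices of unit norm, computed by Lerario and Lundberg \cite{LL}. The mean is $\sqrt2$ for $N=2$ and $2\sqrt2-1$ for $N=3$, so $Q_2=1/\sqrt2$ and $Q_3=\sqrt2-1$. For large $N$ it gives only $Q_N={\rm O}(N^{-1/2})$. In the other direction, all roots are real when $T_2$ is positive definite, an event of probability $3^{-N^2/4+{\rm o}(N^2)}$ \cite{BG,DM}. We know of no earlier determination of the decay rate of $Q_N$.

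Here we show that the rate is $(e/4)^{N^2/8}$. The coefficient of $-N^2$ in $\log Q_N$ is thus $0.0482\ldots$, against $0.0965\ldots$ for $P_N$ and $0.2746\ldots$ for definiteness. We also prove that the next term is negative and of exact order $N^{4/3}$. As a consequence, the product formula and the recursions of \cite{BF} have no counterparts of the same form for symmetric slices.

\section{Probabilities for typical ranks with symmetric slices}

The result with which we compare is the following \cite{BF}.

\begin{theorem}[Bergqvist and Forrester]\label{thBF}
With $G$ the Barnes $G$-function,
\[
P_N=\frac{\Gamma((N+1)/2)^N}{G(N+1)},\qquad
\log P_N=\frac{N^2}{4}\log\frac e4+{\rm O}(\log N).
\]
\end{theorem}

Its proof rests on an explicit joint density for the roots of (\ref{pencil}), obtained in \cite{FM} from a Schur decomposition. That reduction does not preserve the symmetry of the slices, and we work without such an explicit density. Our main result is:

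\begin{theorem}\label{main}
Let $Q_N$ be the probability that an $N\times N\times2$ tensor with independent GOE slices has real rank $N$. There are constants $c,C>0$ such that, for all sufficiently large $N$,
\begin{equation}\label{mainbound}
e^{-CN^{4/3}}\sqrt{P_N}\le Q_N\le e^{-cN^{4/3}}\sqrt{P_N}.
\end{equation}
With the remaining probability $1-Q_N$ the rank is $N+1$.
\end{theorem}

In this section we write $Q_N$ as an integral over $N$ angles and bound the integrand by its values at angles that come in opposite pairs. For paired angles we obtain an exact expression involving the eigenvectors of a triangular pencil of half the size. These eigenvectors are estimated in Section \ref{sec3}, and the proof is completed in Section \ref{sec4}.

Throughout, $N$ is large, and $c,C$ are positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Frobenius norm, which also fixes Lebesgue measure on spaces of matrices. For $\theta\in\R^m$ put
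\[
u_j=e^{i\theta_j},\qquad U=\diag(u_1,\dots,u_m),\qquad
\Delta(\theta)=\prod_{j<l}|\sin(\theta_j-\theta_l)|.
\]
Fix $M=2N+2$. For $0<R\le\infty$ define
\[
F_R(\theta)=\int_{|x_1|,\dots,|x_m|\le R}e^{-\|XUX^T\|^2/2}\,dX,
\]
where $X\in\R^{M\times m}$ has columns $x_j$. Note that
\begin{equation}\label{energy}
\|XUX^T\|^2=\sum_{j,l}\cos(\theta_j-\theta_l)\,(x_j\cdot x_l)^2 .
\end{equation}

We need two Jacobians. The first is that of the QR decomposition \cite{Mu}: for $p\ge m$,
\begin{equation}\label{QR}
\int_{\R^{p\times m}}f(X^TX)\,dX=\frac{\omega_p}{\omega_{p-m}}\int f(A^TA)\prod_{j=1}^m a_j^{p-j}\,dA,
\qquad \omega_p=\prod_{j=1}^p\frac{2\pi^{j/2}}{\Gamma(j/2)},
\end{equation}
where $A$ is upper triangular with diagonal entries $a_j>0$. For the second, let $A$ be any real invertible $m\times m$ matrix, and consider the real linear map
\begin{equation}\label{lin}
(H,t)\longmapsto A\big(HU+UH^T+iU\diag(t)\big)A^T
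\end{equation}
from $\R^{m\times m}\times\R^m$ to the complex symmetric matrices. Its determinant has modulus
\begin{equation}\label{jac}
2^{m(m+1)/2}\,\Delta(\theta)\,|\det A|^{2m+2}.
\end{equation}
Indeed, the entry $H_{jl}u_l+H_{lj}u_j$, which occurs twice, contributes $2|\sin(\theta_j-\theta_l)|$. The entry $(2H_{jj}+it_j)u_j$ contributes $2$. Congruence by $A$ contributes $|\det A|^{m+1}$ for each of the real and imaginary parts.

\begin{lemma}\label{integral}
Let
\[
\gamma_N=\frac{\omega_N\,\omega_{M-N}}{\omega_M\,2^NN!\,\pi^{N(N+1)/2}},\qquad
Q_N(R)=\gamma_N\int_{(\R/2\pi\mathbb Z)^N}\Delta(\theta)F_R(\theta)\,d\theta .
\]
Then $Q_N=Q_N(\infty)$, and $Q_N\le Q_N(e^{N^5})+e^{-N^2}$.
\end{lemma}

\begin{proof}
The complex symmetric matrix $Z=T_1+iT_2$ has density $(2\pi)^{-N(N+1)/2}e^{-\|Z\|^2/2}$. Almost surely $T_2$ is invertible and (\ref{pencil}) has distinct roots. Eigenvectors belonging to different roots are orthogonal for both forms $T_1,T_2$. Hence the roots are all real exactly when $Z=XUX^T$ for some invertible $X\in\R^{N\times N}$ and some $\theta$ with $\Delta(\theta)\ne0$. In that case $V=\bar Z^{-1}Z=X^{-T}U^2X^T$, and
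\begin{equation}\label{terms}
u_jx_jx_j^T=Z\prod_{l\ne j}\frac{V-u_l^2I}{u_j^2-u_l^2}.
\end{equation}
So $(X,\theta)$ is determined by $Z$ up to permutations and the signs of the columns.

The differential of $(X,\theta)\mapsto Z$ is (\ref{lin}) with $A=X$, $H=X^{-1}dX$ and $t=d\theta$. Its Jacobian is therefore $2^{N(N+1)/2}\Delta(\theta)|\det X|^{N+2}$. By (\ref{energy}), and (\ref{QR}) with $p=N$ and $p=M$, the factor $|\det X|^{N+2}$ can be removed by integrating over $\R^{M\times N}$ instead and multiplying by $\omega_N\omega_{M-N}/\omega_M$. Thus $Q_N(R)$ is the probability that the rank is $N$ and all $|x_j|\le R$. This proves the first claim.

Let $\mathcal D$ be the discriminant of the binary form $\det(sT_1+tT_2)$. It is a nonzero homogeneous polynomial of degree $d=2N(N-1)$ in the independent entries, with integer coefficients. A term of top degree in its Hermite expansion gives $\E\mathcal D^2\ge2^{-d}$. The inequality of Carbery and Wright \cite{CW} states that a nonzero polynomial $f$ of degree $d$ in Gaussian variables satisfies
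\[
\PP\big(|f|\le\epsilon(\E f^2)^{1/2}\big)\le Cd\,\epsilon^{1/d}.
\]
With the Gaussian tail of $\|Z\|$, this shows that $|\mathcal D|\ge e^{-N^5}$ and $\|Z\|\le N^2$ outside an event of probability at most $e^{-N^2}$.

Suppose these two bounds hold and $Z=XUX^T$. Since $|\mathcal D|=|\det Z|^{2N-2}\Delta(\theta)^2$ and $\Delta(\theta)\le1$, we get $|\det Z|\ge e^{-N^4}$ and $\Delta(\theta)\ge e^{-N^5/2}N^{-2N^2}$. The operator norm of $V$ is at most $\|Z\|^N/|\det Z|$, and the product of the denominators in (\ref{terms}) has modulus at least $\Delta(\theta)$. Hence $|x_j|^2\le e^{2N^5}$ for all $j$.
\end{proof}

The next lemma is a reflection positivity inequality. It was suggested by the link between such integrals and negative moments of GOE determinants, used for example by Fyodorov and Keating \cite{FK}. We write $(\varphi,\varphi+\pi)$ for the list of angles $\varphi_j$ followed by the angles $\varphi_j+\pi$.

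\begin{lemma}\label{reflect}
If $R<\infty$ and the list $\theta$ is split into two lists $\varphi$ and $\psi$, then
\[
F_R(\theta)^2\le F_R(\varphi,\varphi+\pi)\,F_R(\psi,\psi+\pi).
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be a standard Gaussian vector in the real Euclidean space of complex symmetric $M\times M$ matrices, so that $e^{-\|Z\|^2/2}=\E e^{i\langle\Xi,Z\rangle}$. Put
\[
f_\varphi(\Xi)=\prod_j\int_{|x|\le R}\exp\big(i\langle\Xi,e^{i\varphi_j}xx^T\rangle\big)\,dx .
\]
Then $F_R(\theta)=\E f_\varphi f_\psi$ and $f_{\varphi+\pi}=\overline{f_\varphi}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

From now on $n$ is $\lfloor N/2\rfloor$ or $\lceil N/2\rceil$. Let $\varphi\in\R^n$ have $\Delta(\varphi)\neq0$, and form $u_j$ and $U$ from $\varphi$. In $F_R(\varphi,\varphi+\pi)$ call the two groups of columns $X_+$ and $X_-$. The orthogonal substitution $X_\pm=(X\pm Y)/\sqrt2$ turns the integrand into $e^{-\mathcal E(X,Y)/2}$, where
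\[
\mathcal E(X,Y)=\|XUY^T+YUX^T\|^2,\qquad X,Y\in\R^{M\times n}.
\]

Introduce a random upper triangular $n\times n$ matrix $S$ with independent entries. Above the diagonal they are circular complex Gaussians with $\E|S_{jl}|^2=1$. On the diagonal $S_{jj}=r_ju_j$, where $r_j>0$ has density proportional to $r^{M-2n}e^{-r^2}$. Thus $r_j^2$ is a gamma variable with mean $N/2+{\rm O}(1)$, and
\begin{equation}\label{radii}
\PP\big(r_j^2\notin[N/4,N]\big)\le e^{-cN}.
\end{equation}
Any two diagonal entries are linearly independent over $\R$. Solving one superdiagonal at a time therefore gives a unique factorization
\[
S=KDL,\qquad D=\diag(r_ju_j),
\]
with $K,L$ real, upper triangular and with unit diagonal. Let $\alpha_j=(\alpha_{jl})_l$ be the $j$th row of $K^{-1}$, and define
\[
\Sigma=\big[(\alpha_j\cdot\alpha_l)^2\cos(\varphi_j-\varphi_l)\big]_{j,l=1}^n .
\]
Oppenheim's inequality \cite{HJ} says that $\det[A_{jl}B_{jl}]\ge\det A\prod_jB_{jj}$ for positive semidefinite $A,B$. Apply it with $A=[\alpha_j\cdot\alpha_l]$, which has determinant $1$. Together with Hadamard's inequality this gives
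\begin{equation}\label{opp}
\prod_j|\alpha_j|^2\le\det\Sigma\le\prod_j|\alpha_j|^4 .
\end{equation}

\begin{lemma}\label{paired}
Let $A$ be the triangular factor in the QR decomposition of $X$. Let $b_j$ be the distance from $y_j$ to the span of $x_1,\dots,x_n,y_{j+1},\dots,y_n$. For every Borel function $g\ge0$,
\begin{equation}\label{pairedeq}
\iint g(A,b)\,e^{-\mathcal E/2}\,dX\,dY
=\frac{\beta_n}{\Delta(\varphi)^2}\int_{(0,\infty)^n}
\E\,\frac{g\big(K\diag(a),(r_j/a_j)_j\big)}{\sqrt{\det\Sigma}}\ \prod_j\frac{da_j}{a_j},
\end{equation}
where
\[
\beta_n=\frac{\omega_M}{\omega_{M-2n}}\,\frac{\pi^{n^2}}{(8\pi)^{n/2}}\,\Gamma\Big(\frac{M-2n+1}{2}\Big)^n .
\]
Moreover,
\begin{equation}\label{const}
\gamma_N\beta_n\,2^{-N^2/4}=\sqrt{P_N}\;e^{{\rm O}(N\log N)}.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $X$ choose orthonormal coordinates in $\R^M$ in which $X=\binom A0$ and $Y=\binom{Y_1}{Y_2}$. Writing $Y_1=AH$, we have
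\begin{equation}\label{split}
\mathcal E=\|A(HU+UH^T)A^T\|^2+2\|AUY_2^T\|^2 .
\end{equation}
Write $Y_2^TY_2=B^TB$ with $B$ lower triangular and with positive diagonal. That diagonal is $b$. Apply (\ref{QR}) to $X$, and to $Y_2$ with its columns reversed. Then $dX\,dY_2$ is replaced by
\[
\frac{\omega_M}{\omega_{M-2n}}\prod_j a_j^{M-j}b_j^{M-2n-1+j}\,dA\,dB .
\]

Put $S=AUB^T$. The last term of (\ref{split}) is $2\|S\|^2$, and we have $r_j=a_jb_j$ and $A=K\diag(a)$. For $j<l$,
\[
S_{jl}=a_ju_jB_{lj}+b_lu_lA_{jl}+\sum_{j<m<l}A_{jm}u_mB_{lm},
\]
and the sum involves only entries nearer the diagonal. So for fixed $a,b$, the off-diagonal entries of $A$ and $B$ correspond bijectively to those of $S$, with Jacobian $\Delta(\varphi)\prod_ja_j^{n-j}b_j^{j-1}$.

It remains to integrate over $Y_1$. Let $(H,t)$ be the preimage under (\ref{lin}) of a standard Gaussian complex symmetric $n\times n$ matrix $\Xi$. Then
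\[
t_j=a_j^{-2}\,\alpha_j\,{\rm Im}(\bar u_j\Xi)\,\alpha_j^T,
\]
so $t$ has covariance matrix $[a_j^{-2}a_l^{-2}\Sigma_{jl}]$. Its density at $0$ is $(2\pi)^{-n/2}(\det A)^2(\det\Sigma)^{-1/2}$. This density is also the integral over $H$ of the joint density of $(H,t)$ at $t=0$. Using (\ref{jac}) and $dY_1=(\det A)^ndH$, we obtain
\[
\int e^{-\|A(HU+UH^T)A^T\|^2/2}\,dY_1
=\frac{\pi^{n(n+1)/2}\,(2\pi)^{-n/2}}{\Delta(\varphi)\,(\det A)^n\sqrt{\det\Sigma}} .
\]
The powers of $a_j$ and $b_j$ now combine to $(a_jb_j)^{M-2n}da_j\,db_j=r_j^{M-2n}dr_j\,da_j/a_j$. The normalizing constant in the law of $S$ is $\pi^{n(n-1)/2}2^{-n}\Gamma((M-2n+1)/2)^n$, and (\ref{pairedeq}) follows.

Since $|2n-N|\le1$, the definitions give
\[
\gamma_N\beta_n=\frac{\Gamma((N+1)/2)^{N/2}}{\prod_{j=1}^N\Gamma(j/2)}\;e^{{\rm O}(N\log N)}.
\]
By the duplication formula, as in \cite{BF}, $\prod_{j=1}^N\Gamma(j/2)^2=2^{-N^2/2}G(N+1)e^{{\rm O}(N\log N)}$. Theorem \ref{thBF} now gives (\ref{const}).
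\end{proof}

\section{Eigenvectors of the triangular pencil}\label{sec3}

The row $\alpha_jS$ is $r_ju_j$ times a real vector, so $\alpha_j\,{\rm Im}(\bar u_jS)=0$. Thus $\alpha_j$ is a left eigenvector of the pencil formed by the real and imaginary parts of $S$. Its entries are $\alpha_{jl}=0$ for $l<j$, $\alpha_{jj}=1$, and
\begin{equation}\label{rec}
\alpha_{jl}=-\frac{1}{r_l\sin(\varphi_l-\varphi_j)}\sum_{m=j}^{l-1}\alpha_{jm}\,{\rm Im}(\bar u_jS_{ml})\qquad(l>j).
\end{equation}
Recursions of this kind underlie the work of Chalker and Mehlig \cite{CM} and of Bourgade and Dubach \cite{BD} on eigenvector overlaps. We need to control all $n$ eigenvectors at once. Put
\[
k=\lfloor n^{1/3}\rfloor ,
\]
so that $k^4$ is of order $N^{4/3}$. For the upper bound we follow $k$ eigenvectors at a time.

\begin{lemma}\label{upper}
Uniformly over $0\le\varphi_1<\dots<\varphi_n<\pi$,
\[
\E\prod_{j=1}^n|\alpha_j|^{-2}\le e^{-ck^4}.
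\]
\end{lemma}

\begin{proof}
Choose $\lfloor k/2\rfloor$ disjoint windows, each of $2k^2$ consecutive indices. The angles they span add up to less than $\pi$. Hence at least $k/5$ windows span an angle of at most $4\pi/k$. Fix such a window $W$. For distinct $j,l\in W$ we have $|\cot(\varphi_l-\varphi_j)|\ge ck$.

Divide the first half of $W$ into $k$ groups of $k$ indices, and fix a group $J$. For $l\in W$ with $l\ge\max J$ put
\[
\mathcal A_l=[\alpha_{jm}]_{j\in J,\ m\in W,\ m\le l},\qquad \Omega_l=\mathcal A_l\mathcal A_l^T .
\]
Since $\mathcal A_l$ contains a $k\times k$ triangular block with unit diagonal, $\det\Omega_l\ge1$.

Let $l$ lie in the second half of $W$, and condition on the first $l-1$ columns of $S$. Write $(S_{ml})_{m\in W,\,m<l}=u_l(g+ih)$. The real vectors $g,h$ have independent centred Gaussian entries of variance $1/2$. By (\ref{rec}), the last column of $\mathcal A_l$ is
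\[
v=-r_l^{-1}\big(\mathcal A_{l-1}g+\Theta\mathcal A_{l-1}h\big),\qquad
\Theta=\diag\big(\cot(\varphi_l-\varphi_j)\big)_{j\in J}.
\]
With $\xi=\Omega_{l-1}^{-1/2}v$ we have $\det\Omega_l=(1+|\xi|^2)\det\Omega_{l-1}$. Given $r_l$ as well, $\xi$ is a Gaussian vector in $\R^k$ with covariance matrix
\[
\frac1{2r_l^2}\Big(I+\Omega_{l-1}^{-1/2}\,\Theta\,\Omega_{l-1}\,\Theta\,\Omega_{l-1}^{-1/2}\Big).
\]
Whatever the value of $\Omega_{l-1}$, this matrix has determinant at least $(2r_l^2)^{-k}(\det\Theta)^2$. If $r_l^2\le N$ the determinant is therefore at least $(c/k)^k$, and the density of $\xi$ is at most $(Ck)^{k/2}$.

A ball of radius $\epsilon$ in $\R^k$ has volume at most $(C\epsilon^2/k)^{k/2}$. Taking for $\epsilon$ a small absolute constant and using (\ref{radii}), we find that the expectation of $(1+|\xi|^2)^{-k}$, given the first $l-1$ columns, is at most
\[
e^{-cN}+(C\epsilon)^k+(1+\epsilon^2)^{-k}\le e^{-ck}.
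\]
There are $k^2$ indices in the second half of $W$. So $d_J=\det\Omega_{\max W}$ satisfies $\E d_J^{-k}\le e^{-ck^3}$. H\"older's inequality for the $k$ groups in $W$ gives
\[
\E\prod_{J}d_J^{-1}\le e^{-ck^3}.
\]
By (\ref{rec}), this product depends only on the block of $S$ indexed by $W\times W$. Different windows therefore give independent products. Finally, $d_J\le\prod_{j\in J}|\alpha_j|^2$ by Hadamard's inequality, and $|\alpha_j|\ge1$ for all $j$. Multiplying over at least $k/5$ windows proves the lemma.
\end{proof}

For the lower bound we damp the first $k$ superdiagonals of $S$.

\begin{lemma}\label{lower}
If $\varphi_j=\pi j/n$ for all $j$, then
\[
\PP\big(\|K\|\le e^{Ck}\ \text{and}\ \|K^{-1}\|\le e^{Ck}\big)\ge e^{-Ck^4}.
\]
\end{lemma}

\begin{proof}
By (\ref{radii}), it suffices to prove this conditionally on values of the $r_j$ with all $r_j^2\in[N/4,N]$. Put $\tau(d)=\min\{1,(d/k)^3\}$. Let $\PP'$ be the law under which the entries $S_{jl}$, $j<l$, are independent circular Gaussians with $\E'|S_{jl}|^2=\tau(l-j)$. Since $\tau\le1$, we have everywhere
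\begin{equation}\label{tilt}
\frac{d\PP}{d\PP'}\ge\prod_{j<l}\tau(l-j)\ge\Big(\frac{k!}{k^k}\Big)^{3n}\ge e^{-3kn}.
\end{equation}

Fix $j$ and put $m_t=\E'\alpha_{j,j+t}^2$. Then $m_0=1$, and (\ref{rec}) gives
\[
m_t\le w_t\sum_{s=0}^{t-1}\tau(t-s)\,m_s,\qquad w_t=\frac{Ck^3}{\min\{t,n-t\}^2}.
\]
Iterating,
\begin{equation}\label{paths}
\E'|\alpha_j|^2\le\sum_{p\ge0}\ \sum_{0=t_0<t_1<\dots<t_p<n}\ \prod_{q=1}^pw_{t_q}\,\tau(t_q-t_{q-1}).
\end{equation}
Cut $\{1,\dots,n-1\}$ into consecutive intervals of length $k$, the last possibly shorter. Replace $\tau$ by $1$ for each step that enters a new interval. The right side of (\ref{paths}) is then bounded by a product with one factor $z_{\mathcal I}$ for each interval $\mathcal I$. With $y=k\max_{t\in\mathcal I}w_t$, and for any $\mu>0$,
\begin{align*}
z_{\mathcal I}&\le1+y\sum_{p\ge0}\Big(\frac yk\Big)^p\sum_{\substack{d_1,\dots,d_p\ge1\\ d_1+\dots+d_p\le k}}\ \prod_{q=1}^p\Big(\frac{d_q}k\Big)^3\\
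&\le1+ye^{\mu}\sum_{p\ge0}\Big(\frac y{k^4}\sum_{d\ge1}d^3e^{-\mu d/k}\Big)^p .
\end{align*}
The last bracket is at most $Cy/\mu^4$. Choose $\mu$ so that this bound equals $1/2$. Then $z_{\mathcal I}\le1+2y\exp(Cy^{1/4})$, and so
\[
\log z_{\mathcal I}\le C\min\{y,y^{1/4}\}.
\]
For the two intervals at each end, $y\le Ck^4$. For the $b$th interval from the nearer end, with $b\ge3$, we have $y\le Ck^2/b^2$. Hence
\[
\log\E'|\alpha_j|^2\le Ck+C\sum_{b\le k}(k/b)^{1/2}+C\sum_{b>k}(k/b)^2\le Ck .
\]

Thus $\E'\|K^{-1}\|^2\le e^{Ck}$. Reflecting $S$ in its antidiagonal exchanges the roles of $K$ and $L$, and changes neither $\tau$ nor $w_t$. So also $\E'\|L^{-1}\|^2\le e^{Ck}$. Furthermore $\E'\|S\|^2\le N^2$ and $K=SL^{-1}D^{-1}$. By Markov's inequality the event in the lemma has $\PP'$-probability at least $1/2$ for a suitable $C$. Now apply (\ref{tilt}).
\end{proof}

\section{Asymptotic decay and the absence of product formulas}\label{sec4}

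\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $R=e^{N^5}$. The value of $F_R(\varphi,\varphi+\pi)$ is unchanged if the $\varphi_j$ are permuted or shifted by multiples of $\pi$. We may therefore order them as in Lemma \ref{upper}. On the domain of integration $a_j,b_j\le\sqrt2R$. Take for $g$ in Lemma \ref{paired} the indicator of these conditions. The integral over $a_j$ in (\ref{pairedeq}) is then
\[
\max\{0,\log(2R^2/r_j)\}\le3N^5(1+1/r_j).
\]
We have $\E(1+1/r_j)^2\le4$. The Cauchy--Schwarz inequality, (\ref{opp}) and Lemma \ref{upper} therefore give
\[
F_R(\varphi,\varphi+\pi)\le\frac{\beta_n(6N^5)^n}{\Delta(\varphi)^2}\Big(\E\prod_j|\alpha_j|^{-2}\Big)^{1/2}
\le\frac{\beta_n}{\Delta(\varphi)^2}\,e^{-cN^{4/3}} .
\]

Let $\theta\in\R^N$ have $\Delta(\theta)\ne0$. By Lemma \ref{reflect}, for every set $J$ of $\lfloor N/2\rfloor$ indices,
\[
\Delta(\theta)F_R(\theta)\le\sqrt{\beta_{\lfloor N/2\rfloor}\beta_{\lceil N/2\rceil}}\;e^{-cN^{4/3}}
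\prod_{j\in J,\ l\notin J}|\sin(\theta_j-\theta_l)| .
\]
A uniformly chosen $J$ separates a given pair of indices with probability at least $1/2$. Averaging logarithms shows that for some $J$ the last product is at most $\Delta(\theta)^{1/2}$. Hadamard's inequality for the Vandermonde determinant of the numbers $e^{2i\theta_j}$ gives
\[
\Delta(\theta)^{1/2}\le N^{N/4}\,2^{-N(N-1)/4}.
\]
Integrating over $\theta$ and using (\ref{const}), we get $Q_N(R)\le\sqrt{P_N}\,e^{-cN^{4/3}}$. By Theorem \ref{thBF}, the error $e^{-N^2}$ in Lemma \ref{integral} is negligible in comparison.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Take $n=\lfloor N/2\rfloor$ and $\varphi_j=\pi j/n$. Let $g$ be the indicator of $\|A\|,\|A^{-1}\|\le2e^{Ck}$, with $C$ from Lemma \ref{lower}. Restrict the right side of (\ref{pairedeq}) to $a\in[1,2]^n$ and to the event of that lemma. There $g=1$, and $\det\Sigma\le e^{4Ckn}$ by (\ref{opp}). Hence
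\begin{equation}\label{mass}
\iint g\,e^{-\mathcal E/2}\,dX\,dY\ge\frac{\beta_n}{\Delta(\varphi)^2}\,e^{-CN^{4/3}} .
\end{equation}

Since $|\sin(\varphi_j-\varphi_l)|\ge2/n$ for $j\ne l$, we have $\|H\|\le Cn\|HU+UH^T\|$. So (\ref{split}) implies $\mathcal E(X,Y)\ge e^{-Ck}\|Y\|^2$ whenever $g=1$. For each such $X$, at least half of the Gaussian integral over $Y$ thus comes from $\|Y\|\le e^{Ck}$, after increasing $C$. Returning to the variables $X_\pm$, we conclude from (\ref{mass}) that for some $R=e^{Ck}$,
\begin{equation}\label{pairlower}
F_R(\varphi,\varphi+\pi)\ge\frac{\beta_n}{\Delta(\varphi)^2}\,e^{-CN^{4/3}} .
\end{equation}

For $N$ even put $\theta^0=(\varphi,\varphi+\pi)$. For $N$ odd append the angle $\pi/(2n)$, with an extra column $x$. The cross terms between $x$ and $X_\pm$ in (\ref{energy}) change sign when $X_+$ and $X_-$ are exchanged. Since $\cosh\ge1$, it follows in the odd case that
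\[
F_R(\theta^0)\ge F_R(\varphi,\varphi+\pi)\int_{|x|\le1}e^{-|x|^4/2}\,dx .
\]
The last integral is at least $e^{-CN\log N}$. So for both parities $F_R(\theta^0)$ satisfies the lower bound in (\ref{pairlower}).

We now separate the pairs. Let $\delta=N^{-3}R^{-4}$. Consider the box in which $\theta_j-\theta_j^0\in[2\delta,3\delta]$ for $n<j\le2n$, and $\theta_j-\theta^0_j\in[0,\delta]$ for all other $j$. Its volume is $\delta^N\ge e^{-CN^{4/3}}$. For columns of length at most $R$, moving from $\theta^0$ to a point of the box changes (\ref{energy}) by at most $3\delta N^2R^4\le1$. Thus $F_R(\theta)\ge e^{-1/2}F_R(\theta^0)$ throughout the box.

In $\Delta(\theta)$, each of the $n$ factors with indices $(j,j+n)$ is at least $\delta/2$. Every other factor is at least $1/n$ at $\theta^0$ and changes by at most $3\delta$. Each factor of $\Delta(\varphi)$ occurs four times among these, and for $N$ odd there are $2n$ more. Hence
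\[
\Delta(\theta)\ge\tfrac12(\delta/2)^n\,n^{-2n}\Delta(\varphi)^4\ge e^{-CN^{4/3}}\Delta(\varphi)^4 .
\]
Lemma \ref{integral} gives $Q_N\ge\gamma_N\beta_n\Delta(\varphi)^2e^{-CN^{4/3}}$. Finally $\Delta(\varphi)^2=n^n2^{-n(n-1)}\ge2^{-N^2/4}$, and (\ref{const}) completes the proof.
\end{proof}

Combining Theorems \ref{thBF} and \ref{main} gives the decay in explicit form.

\begin{corollary}\label{decay}
There are constants $c,C>0$ such that for large $N$
\[
-CN^{4/3}\le\log Q_N-\frac{N^2}{8}\log\frac e4\le-cN^{4/3}.
\]
In particular, symmetrizing the slices of a Gaussian tensor multiplies the probability of rank $N$ by $(4/e)^{N^2/8+{\rm O}(N^{4/3})}$.
\end{corollary}

The formula for $P_N$ in Theorem \ref{thBF} has the form (\ref{form1}) below, and the recursion for $P_{N+2}/P_N$ in \cite{BF} has the form (\ref{form2}). Both forms are impossible for $Q_N$.

\begin{corollary}\label{noformula}
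In the following expressions let the products be finite and the parameters real and independent of $N$, with $a_j,a_j'>0$. There is no infinite set of $N$ on which
\begin{equation}\label{form1}
Q_N=e^{aN^2+{\rm O}(N\log N)}\prod_j\Gamma(a_jN+b_j)^{c_jN+d_j}\prod_jG(a_j'N+b_j')^{c_j'} .
\end{equation}
Nor is it true, for all large $N$ of one parity, that
\begin{equation}\label{form2}
\frac{Q_{N+2}}{Q_N}=e^{aN+{\rm O}(\log N)}\,N^{bN}\prod_j\Gamma(a_jN+b_j)^{c_j}.
\end{equation}
\end{corollary}

\begin{proof}
We have $\log\Gamma(x)=x\log x-x+{\rm O}(\log x)$ and $\log G(x)=\frac12x^2\log x-\frac34x^2+{\rm O}(x\log x)$. So (\ref{form1}) would give
\[
\log Q_N=sN^2\log N+tN^2+{\rm O}(N\log N)
\]
for some constants $s,t$ and infinitely many $N$. Summing the logarithm of (\ref{form2}) would give the same. Corollary \ref{decay} forces $s=0$ and $t=\frac18\log(e/4)$, and its upper bound is then violated.
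\end{proof}

We have not determined whether $N^{-4/3}\log(Q_N/\sqrt{P_N})$ converges.

\end{document}
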